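# Solving Sparse Symmetric Quasi-Definite Systems in Separator-Sized Working Memory

Claude

*Autonomous unpublished manuscript*

**Abstract:** To solve a system of order $n$, limited-memory factorizations and Krylov methods store at least $n$ numbers. Frontal methods store about $w^2$, where $w$ is the largest column count of the complete factor. We show that $O(w)$ words suffice when the input is read-only and the output is write-only. Given an integer symmetric quasi-definite matrix and an ordering with column count $w$, the exact $\mathrm{LDL}^{\mathsf T}$ factors and the exact solution can be written out in deterministic polynomial time within that memory.

Two further results assume that a balanced nested dissection with separators of size $w$ is given, and hold for every fixed $\gamma>0$. A positive-definite system whose spectrum lies in a known interval $[1,\kappa]$ can be solved in floating point with $\tilde O(w)$ stored numbers, within a factor $\tilde O((n\kappa)^\gamma)$ of the classical conjugate gradient operation bound. A feasible convex quadratic program with bounded variables and $B$-bit data can be solved to accuracy $2^{-B}$ in polynomial time with $O(wn^\gamma B)$ bits.

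**Key Words:** Symmetric Quasi-Definite, Limited-Memory Factorization, Nested Dissection, Sublinear Space, Interior-Point Methods.

## 1 Introduction

A symmetric matrix $K$ is quasi definite (SQD) if it can be reordered as

$$\begin{bmatrix} E & C^{\mathsf T}\\ C & -F\end{bmatrix} \tag{1.1}$$

with $E$ and $F$ positive definite, one of which may be absent. Regularized interior-point methods solve such a system at each iteration (Friedlander and Orban, 2012). Every ordering of $K$ admits an $\mathrm{LDL}^{\mathsf T}$ factorization with diagonal $D$ (Vanderbei, 1995), so the ordering can be chosen for sparsity alone. The factor may still be too large to store. Orban (2013) therefore keeps a prescribed number of entries per column and uses the result to precondition MINRES.

We ask how much working memory the problem needs. Let $w$ be the largest number of nonzeros in a column of the complete factor. Even if finished columns are discarded, elimination holds a frontal matrix of about $w^2$ numbers. A Krylov method holds at least $n$. On a three-dimensional grid these figures are of order $n^{4/3}$ and $n$. We show that $O(w)=O(n^{2/3})$ words suffice. In two dimensions the bound is $O(\sqrt n)$.

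The starting point is to keep vectors on separators only, and to recompute the solution on a subdomain whenever it is needed. With $k$ iterations on each of about $\log n$ levels, this multiplies the work by $k^{\log n}$. We avoid that cost by giving each separator a ladder of approximations. Each rung is obtained from a few uses of the adjacent rung at the same separator and a few uses of the same rung at its children. The depth of the recursion is then the *sum* of the height of the tree and the length of the ladder. In §4 the rungs are geometrically increasing diagonal shifts, like those that Lin and Moré (1999) and Orban (2013) use to recover from breakdown. In §3 they are truncation orders of an expansion about an infinite shift.

We obtain three results.

1. Given an integer SQD matrix and an ordering with column count $w$, the exact factors and solution are computable in deterministic polynomial time with $O(w)$ words (Corollary 3.4). There is no assumption on conditioning or diagonal dominance, and the degree of the polynomial does not depend on $w$.
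2. Given a dissection of width $w$ and spectral bounds, a positive-definite system can be solved in floating point with $\tilde O(w)$ numbers at nearly the classical conjugate gradient cost (Theorem 4.2). For SQD matrices with boundedly many nonzeros per column, a dissection of the squared matrix gives nearly the classical MINRES cost (Corollary 4.3).
3. Given a dissection of width $w$ of its saddle-point matrix, a feasible convex quadratic program with bounded variables and $B$-bit data can be solved to accuracy $2^{-B}$ in polynomial time with $O(wn^\gamma B)$ bits, for any fixed $\gamma>0$ (Theorem 5.2).

These are complexity results. The hidden exponents are large, and the memory needed to find the ordering or dissection is not counted.

Section 2 collects background. Section 3 treats the exact factorization, §4 the floating-point method and §5 interior-point methods. Section 6 discusses limits and open questions.

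### 1.1 Related Research

The multifrontal method (Duff and Reid, 1983) works with dense fronts. Minimal storage elimination (Eisenstat, Schultz, and Sherman, 1977) discards and recomputes the factor, but still holds a front. Marching (Bank and Rose, 1977) reduces a band system with a nonzero outermost diagonal to one of order $w$. It is unstable in floating point, although in modular arithmetic it offers a shorter route to that special case of §3. Brandt (1977) proposes low-storage multigrid for discretized differential equations.

General linear systems can be solved in polylogarithmic space and superpolynomial time (Berkowitz, 1984). Liu, Nguyen, and Yang (2025) give a fast randomized solver in $O(n)$ words, and apply it to well-conditioned linear programs. The streaming interior-point method of Liu et al. (2020) exploits small treewidth, but its memory is also at least linear. For constant treewidth, the characteristic polynomial is computable in logarithmic space (Balaji and Datta, 2015). To our knowledge, polynomial time with $O(w)$ words for arbitrary $w$ is new.

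The closest results concern directed reachability. On planar graphs it is decidable in polynomial time and space $O(n^{1/2+\gamma})$ (Imai et al., 2013), and even $\tilde O(\sqrt n)$ (Asano et al., 2014). Given a tree decomposition of width $w$, space $O(w\log n)$ suffices (Jain and Tewari, 2019). The last two papers also interleave many cheap recursive calls with few expensive ones. They only need to detect a path, whereas linear algebra must count each contribution exactly once.

We borrow division removal by power series from Strassen (1973) and register programs from Ben-Or and Cleve (1992). Nested polynomial iterations appear in Axelsson and Vassilevski (1989), and chains of shifted matrices in Kapralov et al. (2014). Zhao (2001) studies decomposition with barrier subproblems.

### 1.2 Notation

The input, including the ordering or dissection, is read-only with random access. The output is write-only. *Working memory* is all other storage. The input length in bits is $N$, and a *word* has $O(\log N)$ bits. A *logspace* computation uses $O(1)$ words, and hence polynomial time.

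We write $A(I,J)$ for a submatrix, $|A|$ for the entrywise absolute value, and $\|\cdot\|$ for the Euclidean or spectral norm. The graph of $A$ joins $i\ne j$ if $a_{ij}\neq0$ or $a_{ji}\ne0$. In a rooted tree, $t'$ ranges over the children of $t$. We assume $n\ge2$.

## 2 Background

We use the following standard facts.

**Lemma 2.1**

1. *If two functions are computable in polynomial time with $O(s)$ bits, where $s\ge\log N$, then so is their composition. Each intermediate bit is recomputed on demand.*
2. *Sums and products of lists of integers, quotients, remainders and comparisons are computable in logspace. So is the recovery of an integer from its residues modulo distinct word-sized primes (Hesse, Allender, and Barrington, 2002).*
3. *Connectivity in undirected graphs is decidable in logspace (Reingold, 2008).*

**Definition 2.2** *Number the indices of a square matrix according to a given ordering. Let $I_v$ consist of $v$ and all $i>v$ joined to $v$ by a path whose interior vertices are less than $v$. The* column count *of the ordering is $\max_v|I_v|$.*

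The set $I_v$ is the symbolic structure of column $v$ of the complete factor (Liu, 1990). The smallest possible column count is the treewidth plus one.

A *tree decomposition* of a graph is a rooted tree with a vertex set $F_t$, called a *front*, at each node. Every edge lies in some front, and the nodes whose fronts contain a given vertex form a nonempty connected set. Balancing such decompositions is classical (Bodlaender and Hagerup, 1998; Elberfeld, Jakoby, and Tantau, 2010). We include a proof because $w$ is not constant here.

**Lemma 2.3** *From an ordering with column count $w$, one can compute in logspace a tree decomposition with height $O(\log n)$, $O(n\log n)$ nodes and fronts of size at most $8w$.*

**Proof.** The sets $I_v$ are computable in logspace by Lemma 2.1. Let the parent of $v$ be $\min(I_v\setminus\{v\})$, or an artificial root with an empty set if there is no such index. This elimination tree $T$, with the sets $I_v$, is a tree decomposition (Liu, 1990).

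Label the nodes of $T$ by $0,\dots,n$ in preorder. Let $Z_k$ be the set of lowest common ancestors of pairs of nodes, possibly equal, whose labels are divisible by $2^k$. These sets decrease with $k$ and are closed under lowest common ancestors. The set $Z_0$ contains every node, and $Z_{\bar k}$ contains only the root when $\bar k=\lceil\log_2(n+1)\rceil$.

Call a component $Q$ of $T-Z_k$ a *$k$-piece*. It has one neighbor above it. It has at most one neighbor $z$ below it, since two would have their lowest common ancestor in $Q$. Thus $Q$ is a full subtree with at most one full subtree removed, and its labels form at most two intervals.

Neither interval contains a multiple of $2^k$, so at most two nodes of $Q$ have labels divisible by $2^{k-1}$. Each node of $Q\cap Z_{k-1}$ is the lowest common ancestor of a pair drawn from those two nodes and $z$. Hence the set $Y(k,Q)$, consisting of $Q\cap Z_{k-1}$ and the neighbors of $Q$, has at most eight elements.

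Arrange the pairs $(k,Q)$, $1\le k\le\bar k$, in a tree by making each $k$-piece a child of the $(k+1)$-piece containing it. Place the $\bar k$-pieces under a new root with $Y=Z_{\bar k}$.

The sets $Y$ form a tree decomposition of $T$. Indeed, a node $v\in Z_{k-1}\setminus Z_k$ occurs at its own $k$-piece, which we call its home, and at the lower pieces adjacent to it. The parent of such a lower piece is either adjacent to $v$ or is its home. The same holds for the root of $T$, whose home is the new root. An edge of $T$ is covered at the lower of the homes of its endpoints.

Replacing each $Y$ by $\bigcup_{v\in Y}I_v$ gives the required decomposition, because the nodes $v$ with $i\in I_v$ are connected in $T$. Preorder labels, ancestors and components are all computable in logspace. □

**Definition 2.4** *A* dissection of width $w$ *of a matrix of order $n$ is a rooted binary tree together with a partition of the indices into* separators *$S_t$, possibly empty, with $|S_t|\le w$. The tree has $O(n)$ nodes and height $h\le c\log_2n$, where $c$ is a fixed constant. Adjacent indices must lie at the same node, or at two nodes one of which is an ancestor of the other.*

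Let $V_t$ be the union of the separators at $t$ and its descendants. Planar graphs have dissections of width $O(\sqrt n)$, and $d$-dimensional grids have dissections of width $O(n^{1-1/d})$ (Lipton, Rose, and Tarjan, 1979).

To *merge $k$ levels*, let each node whose depth is divisible by $k$ absorb its descendants at distance less than $k$. The resulting tree has $\lfloor h/k\rfloor+1$ levels and separators of size at most $2^kw$. It is no longer binary, but it retains the ancestor property.

## 3 Exact LDLᵀ Factorization

Let $A$ be a square integer matrix, not necessarily symmetric, with the decomposition of Lemma 2.3. We compute $\det(I-zA)$, where $z$ is an indeterminate.

Let $\partial_t$ be the intersection of $F_t$ with its parent's front, empty at the root, and let $S_t=F_t\setminus\partial_t$. The sets $S_t$ partition the indices. Assign each nonzero of $A$ to the highest node whose front contains both its indices, and let $A_t$ hold the entries assigned to $t$.

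Number each front locally and pad with zeros, so that all matrices below have order $8w$. Let $P_t$ be the coordinate projector onto $S_t$. Let $R_{t'}$ be the zero-one matrix that sends the positions of $\partial_{t'}$ in $F_{t'}$ to their positions in $F_t$, and annihilates the others. Over $\mathbb Z[[z]]$, define

$$W_t=zA_t+\sum_{t'}R_{t'}\big(W_{t'}+W_{t'}X_{t'}W_{t'}\big)R_{t'}^{\mathsf T},\qquad X_t=P_t(I-P_tW_tP_t)^{-1}P_t. \tag{3.1}$$

By induction $W_t\equiv0\pmod z$, so the inverses exist.

These are the multifrontal equations for $I-zA$. To see this, eliminate the sets $S_t$ in postorder. Indices of $S_t$ occur only in fronts at or below $t$. When $t$ is reached, all contributions to their rows and columns have therefore been collected in $W_t$. The pivot block is $I-W_t(S_t,S_t)$, and its elimination replaces $W_t$ by the $\partial_t$ block of $W_t+W_tX_tW_t$. Consequently,

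$$\det(I-zA)=\prod_t\det(I-P_tW_tP_t). \tag{3.2}$$

We replace each inverse by Newton's iteration. Step $j$ at a node uses only step $j$ at its children:

$$\begin{aligned}
W_{t,j}&=zA_t+\sum_{t'}R_{t'}\big(W_{t',j}+W_{t',j}X_{t',j}W_{t',j}\big)R_{t'}^{\mathsf T},\\
X_{t,0}&=P_t,\\
X_{t,j}&=2X_{t,j-1}-X_{t,j-1}(I-W_{t,j})X_{t,j-1}\qquad(j\ge1).
\end{aligned} \tag{3.3}$$

If the subtree at $t$ has height $h_t$, define the *stage* of $W_{t,j}$ as $2(h_t+j)$ and that of $X_{t,j}$ as $2(h_t+j)+1$. Each symbol in (3.3) is defined through symbols of smaller stage. For $j\le\bar j:=\lceil\log_2(n+1)\rceil$, all stages are at most some $\rho=O(\log n)$.

**Lemma 3.1** *For $j\le\bar j$, the entries of $W_{t,j}$ and $X_{t,j}$ are integer polynomials of degree at most $3^\rho$. Moreover, $W_{t,j}\equiv W_t$ and $X_{t,j}\equiv X_t$ modulo $z^{2^j}$.*

**Proof.** Use induction on the stage. Each product in (3.3) contains at most three nonconstant factors, which gives the degree bound.

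The congruences for $W_{t,j}$ and $X_{t,0}$ follow directly from (3.1). For $j\ge1$, let $Y=X_{t,j-1}$, and note that $Y=P_tYP_t$. Modulo $z^{2^j}$,

$$X_t-X_{t,j}\equiv X_t-2Y+Y(I-W_t)Y=(X_t-Y)(I-W_t)(X_t-Y)\equiv0,$$

because $z^{2^{j-1}}$ divides $X_t-Y$. □

Now substitute $z=\zeta\in\mathbb F_p$, where $p$ is a word-sized prime. The matrices in (3.3) are too large to store. We apply them to vectors by the method of Ben-Or and Cleve (1992), with three registers $r_1,r_2,r_3\in\mathbb F_p^{8w}$ shared by all calls.

**Algorithm 3.1** Perform $r_a\leftarrow r_a\pm\Phi r_b$ and leave the other registers unchanged

**Require:** an expression $\Phi$ from (3.3), and $\{a,b,e\}=\{1,2,3\}$

1. If $\Phi$ is $\zeta A_t$, $P_t$, $R_t$, $R_t^{\mathsf T}$ or $I$, perform the update entry by entry.
2. If $\Phi$ is a symbol $W_{t,j}$ or $X_{t,j}$, recurse on its definition.
3. If $\Phi$ is a signed sum, recurse on each term in turn.
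4. If $\Phi=\Phi_1\Phi_2$, recursively perform
$$r_e\leftarrow r_e+\Phi_2r_b,\quad r_a\leftarrow r_a\pm\Phi_1r_e,\quad r_e\leftarrow r_e-\Phi_2r_b,\quad r_a\leftarrow r_a\mp\Phi_1r_e.$$

**Lemma 3.2** *Any entry of $W_{t,\bar j}(\zeta)$ is computable in polynomial time with $O(w)$ words.*

**Proof.** Step 4 restores $r_e$ and adds $\pm\Phi_1\Phi_2r_b$ to $r_a$, whatever the initial value of $r_e$. Algorithm 3.1 is thus correct by induction. Starting from $r_a=0$ and a coordinate vector $r_b$, it produces a column of $W_{t,\bar j}(\zeta)$.

Calls are nested to depth $O(\rho)$. A chain of nested calls is determined by the tree node at which it ends and by one of boundedly many choices at each step. The choice of a child need not be specified, since the final node determines it. There are therefore at most $O(n\log n)\,2^{O(\rho)}=n^{O(1)}$ calls.

A pending call records its position within a definition, its register names and its sign, which takes $O(1)$ bits. The current $t$ and $j$ are held once, globally, and the loop over children proceeds by moving to the next sibling or back to the parent. The stack thus occupies $O(\log n)$ bits. The entries needed in step 1 are computable in logspace. □

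**Theorem 3.3** *Given a square integer matrix and an ordering with column count $w$, its characteristic polynomial can be written out deterministically in time $N^{O(1)}$ with $O(w\log N)$ bits of working memory. The implied constants are absolute.*

**Proof.** Let

$$Q(z)=\prod_t\det(I-P_tW_{t,\bar j}P_t).$$

By (3.2) and Lemma 3.1, $Q\equiv\det(I-zA)\pmod{z^{n+1}}$ and $\deg Q\le n3^\rho=n^{O(1)}$.

Let $p=N^{O(1)}$ be a prime greater than both $n3^\rho+1$ and $8w$. Lemma 3.2 gives access to the entries of $M=I-P_tW_{t,\bar j}(\zeta)P_t$. Repeated products with coordinate vectors yield $\operatorname{tr}M^k$ for $k\le8w$, using two vectors of storage. Newton's identities then yield $\det M$, since $p>8w$. Hence $Q(\zeta)$ is computable in polynomial time with $O(w)$ words.

As $\deg Q<p-1$, the coefficient of $z^k$ in $Q$, for $0\le k\le n$, is congruent modulo $p$ to

$$-\sum_{\zeta\in\mathbb F_p\setminus\{0\}}\zeta^{-k}Q(\zeta).$$

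This sum is accumulated in one word.

The coefficients of $\det(I-zA)$ are bounded in absolute value by $\prod_i(1+\sum_j|a_{ij}|)\le2^{N^{O(1)}}$. By Chebyshev's estimates, the admissible primes below a suitable $N^{O(1)}$ have product greater than twice this bound. Parts 1 and 2 of Lemma 2.1 recover each coefficient from its residues. □

**Corollary 3.4** *Let $K$ be an integer SQD matrix, given with an ordering of column count $w$, and let $b$ be an integer vector. The following can be written out exactly, as quotients of integers, in deterministic polynomial time with $O(w)$ words:*

1. *the solution of $Kx=b$;*
2. *the $\mathrm{LDL}^{\mathsf T}$ factors of $K$ in any prescribed ordering $\pi$, however much fill $\pi$ creates.*

*Part 1 holds for every nonsingular integer matrix.*

**Proof.** Passing to a principal submatrix does not increase the column count. Appending an arbitrary last row and column increases it by at most one. Theorem 3.3 therefore applies to every determinant below. First,

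$$x_i=-\det\begin{bmatrix}K&b\\e_i^{\mathsf T}&0\end{bmatrix}\Big/\det K.$$

Next, let $G_k=\{\pi_1,\dots,\pi_k\}$ and $\Delta_k=\det K(G_k,G_k)$, with $\Delta_0=1$. Principal submatrices of an SQD matrix are nonsingular (Vanderbei, 1995), so $\Delta_k\ne0$. For $i>k$,

$$d_k=\frac{\Delta_k}{\Delta_{k-1}},\qquad \ell_{ik}=\frac1{\Delta_k}\det\begin{bmatrix}K(G_{k-1},G_{k-1})&K(G_{k-1},\pi_k)\\K(\pi_i,G_{k-1})&K(\pi_i,\pi_k)\end{bmatrix}.$$

In each determinant, the principal block may be listed in the ordering of column count $w$. □

## 4 A Stable Variant at Nearly Krylov Cost

Section 3 relies on modular arithmetic and has a large running time. With numerical shifts, a similar recursion is stable and nearly matches the conjugate gradient bound $O(\operatorname{nnz}(A)\sqrt\kappa\log(1/\varepsilon))$.

Let $A$ be symmetric with $I\preceq A\preceq\kappa I$, where $\kappa$ is known, and let $0<\varepsilon<1$. We assume that rows of $A$ and separators can be listed, and the tree traversed, at unit cost per item. Fix $0<\gamma\le1/2$ and put $\vartheta=\log_2(2n\kappa/\varepsilon)$. The notation $\tilde O$ hides a polynomial in $\vartheta$ that depends on $\gamma$ and $c$. We use the standard floating-point model with unit roundoff $u$ and no overflow or underflow.

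For a ratio $r\ge4$, let $\bar j$ now be the least nonnegative integer with $r^{\bar j}\ge\kappa$. Define

$$A_j=A+(r^j-1)I\quad(0\le j\le\bar j),\qquad A_{\bar j+1}=2r^{\bar j}I.$$

For $j\le\bar j$ we have $A_j\succeq r^jI$, and hence $A_j\preceq A_{j+1}\preceq rA_j$.

We work on a dissection merged to $q$ levels, with $r$ and $q$ chosen below. Let $\Sigma_{t,j}$ be the Schur complement of $A_j(V_t,V_t)$ onto $S_t$. Schur complements of positive-definite matrices are monotone, so

$$\Sigma_{t,j}\preceq\Sigma_{t,j+1}\preceq r\,\Sigma_{t,j}. \tag{4.1}$$

Set $\omega=(\sqrt r-1)/(\sqrt r+1)$.

**Algorithm 4.1** $\operatorname{Solve}(t,j,f)$: emit an approximation of $A_j(V_t,V_t)^{-1}f$

**Require:** a subroutine for the entries of $f$, and an iteration count $\nu$

1. Set $x_{-1}=x_0=0\in\mathbb R^{S_t}$.
2. For $i=0,\dots,\nu-1$:
   - Compute
   $$g=f(S_t)-A_j(S_t,S_t)x_i-\sum_{t'}A(S_t,V_{t'})\operatorname{Solve}\big(t',j,f(V_{t'})-A(V_{t'},S_t)x_i\big).$$
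   - If $j<\bar j$, let $d$ be the $S_t$ part of $\operatorname{Solve}(t,j+1,(g,0))$. Otherwise let $d=g/(2r^{\bar j})$.
   - Set $x_{i+1}=x_i+(1+\omega)^2d+\omega^2(x_i-x_{i-1})$.
3. Emit $x_\nu$. For each child, emit the output of $\operatorname{Solve}(t',j,f(V_{t'})-A(V_{t'},S_t)x_\nu)$.

Only vectors on $S_t$ are stored. Right-hand sides are passed as subroutines. In step 2, each entry emitted by a child is multiplied by its column of $A(S_t,V_{t'})$, subtracted from $g$, and forgotten.

Say that a call has *accuracy* $\eta$ if its output is within $\eta\|f\|$ of $A_j(V_t,V_t)^{-1}f$, where $f$ is the vector actually returned by its subroutine. The next lemma is a perturbation argument of the kind used by Golub and Overton (1988).

**Lemma 4.1** *There is an absolute constant $c_1$ such that the following holds with $\Gamma=(2n\kappa r)^{c_1}$. Suppose that $(2\nu+1)\omega^\nu\le u\le\eta\le1/\Gamma$. If all calls issued by a given call have accuracy $\eta$, then that call has accuracy $\Gamma\eta$.*

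**Proof.** Let $x^*$ be the $S_t$ part of the exact solution, so that $\|x^*\|\le\|f\|$. Without errors, step 2 would give $g=\Sigma_{t,j}(x^*-x_i)$ and $d=\Sigma_{t,j+1}^{-1}g$.

All matrices being multiplied have norm at most $2r\kappa$, and all inverses have norm at most one. The children work on disjoint index sets, so together they have accuracy $\eta$. An iteration thus consists of a bounded number of products, sums and solves of accuracy $\eta$. The usual rounding bounds give

$$x_{i+1}=x_i+(1+\omega)^2\Sigma_{t,j+1}^{-1}\Sigma_{t,j}(x^*-x_i)+\omega^2(x_i-x_{i-1})+\xi_i,$$

$$\|\xi_i\|\le\Gamma_0\eta\,(\|f\|+\|x_i\|+\|x_{i-1}\|),$$

where $\Gamma_0$ is a fixed power of $2n\kappa r$.

By (4.1), $\Sigma_{t,j+1}^{-1}\Sigma_{t,j}$ has eigenvalues $\mu\in[1/r,1]$. It has an eigenvector matrix of condition number at most $\sqrt\kappa$, because $\Sigma_{t,j+1}$ has condition number at most $\kappa$. Since $(1+\omega)^2\mu\in[(1-\omega)^2,(1+\omega)^2]$, each eigencomponent of the unperturbed error satisfies

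$$e_{i+1}=2\omega\cos\varphi\;e_i-\omega^2e_{i-1}$$

for some real $\varphi$. The impulse response of this recurrence is $\omega^iU_i(\cos\varphi)$, where $U_i$ is the Chebyshev polynomial of the second kind. It is bounded by $(i+1)\omega^i$, and these bounds sum to $(1-\omega)^{-2}\le r$. Therefore

$$\|x_i-x^*\|\le\sqrt\kappa\Big((2i+1)\omega^i\|f\|+r\max_{l<i}\|\xi_l\|\Big). \tag{4.2}$$

Take $c_1$ large enough that $9r^2\kappa\Gamma_0\eta\le1$. Since $(2i+1)\omega^i\le2r$, induction in (4.2) gives $\|x_i\|\le4r\sqrt\kappa\|f\|$. It follows that

$$\|x_\nu-x^*\|\le10r^2\kappa\Gamma_0\eta\|f\|.$$

The remaining entries emitted in step 3 have error at most $\kappa\|x_\nu-x^*\|+\Gamma_0\eta(\|f\|+\|x_\nu\|)$. Enlarging $c_1$ completes the proof. □

**Theorem 4.2** *Fix $0<\gamma\le1/2$. Let $A$ be symmetric with $I\preceq A\preceq\kappa I$, and let $\kappa$ and a dissection of width $w$ be given. With suitable parameters, Algorithm 4.1 emits $\hat x$ such that $\|\hat x-A^{-1}b\|\le\varepsilon\|A^{-1}b\|$. It stores $\tilde O(w)$ numbers with $O(\vartheta^2)$ significant bits, and performs*

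$$\tilde O\big(\operatorname{nnz}(A)\,n^\gamma\kappa^{1/2+\gamma}\big)$$

*operations.*

**Proof.** Choose

$$r=(c_3\vartheta^2)^{1/\gamma},\qquad\Lambda=\lceil c_2\vartheta(\vartheta+\log_2r)\rceil,\qquad u=2^{-\Lambda},\qquad\nu=\lceil2\Lambda\sqrt r\,\rceil,$$

with constants $c_2$ and $c_3$ fixed below. Merge $k=\lceil(c/\gamma)\log_2r\rceil$ levels. Then $r^{q-1}\le n^\gamma$, and the separators have size at most $2r^{c/\gamma}w=\tilde O(w)$. Call $\operatorname{Solve}$ at the root with $j=0$ and $f=b$.

*Accuracy.* Calls are nested to depth at most $q+\bar j=O(\vartheta)$, uniformly in $r\ge4$, and $\log\Gamma=O(\vartheta+\log r)$. Fix $c_2$ so that $\Gamma^{q+\bar j}u\le\varepsilon/(2\kappa)$. Then fix $c_3$ so that $r^\gamma\ge8\Lambda$. This gives $\Lambda=O(\vartheta^2)$ and

$$2\nu+2\le r^{1/2+\gamma}\le r\le2^\Lambda.$$

As $\omega\le e^{-1/\sqrt r}$, we obtain $(2\nu+1)\omega^\nu\le u$. Applying Lemma 4.1 from the innermost calls outward shows that the root call has accuracy $\varepsilon/(2\kappa)$. Since $\|b\|\le\kappa\|A^{-1}b\|$, the error bound follows, including the rounding of $b$.

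*Memory.* Each pending call holds $O(1)$ vectors on one separator.

*Work.* Evaluating a right-hand side entry, or passing an emitted entry up the stack, costs $\tilde O(1)$ scans of the corresponding row. Charge this work to the call that requests or emits the entry. A call at $t$ then costs $\tilde O(1+\operatorname{nnz}A(S_t,:))$.

Each call issues at most $\nu+1$ calls at the next rung and at most $\nu+1$ at each child. The pair $(t,j)$ is reached by interleaving at most $q-1$ descents with at most $\bar j$ changes of rung. The number of calls at $(t,j)$ is therefore at most

$$(2\nu+2)^{q-1+\bar j}\le r^{q-1}\big(r^{\bar j}\big)^{1/2+\gamma}\le n^\gamma(r\kappa)^{1/2+\gamma}.$$

Summing over $t$ and $j$ gives the result. □

**Corollary 4.3** *Let $K$ be SQD, with at most $\beta$ nonzeros per column and singular values in a known interval $[1,\kappa]$. Given a dissection of $|K|^2$ of width $w$, the system $Kx=b$ can be solved to relative error $\varepsilon$ with $\tilde O(w)$ stored numbers and $\tilde O(\beta^2n^{1+\gamma}\kappa^{1+\gamma})$ operations.*

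**Proof.** Apply Theorem 4.2, with $\gamma/2$, to $K^2x=Kb$. Generate each row of $K^2$ on demand as a list of at most $\beta^2$ products, and each entry of $Kb$ likewise. The additional rounding errors have the size already allowed in Lemma 4.1. □

A dissection of $K$ yields one of $|K|^2$ whose width is at most $\beta$ times larger: move each index to the highest node that contains it or one of its neighbors.

## 5 Interior-Point Methods

Consider the convex quadratic program

$$\underset{x}{\text{minimize}}\;\;g^{\mathsf T}x+\tfrac12x^{\mathsf T}Hx\quad\text{subject to }Jx=b,\;\;0\le x\le v, \tag{5.1}$$

where $H\succeq0$ and $v>0$ is finite. In this section, $n$ is the order of

$$\begin{bmatrix}H&J^{\mathsf T}\\J&0\end{bmatrix}. \tag{5.2}$$

A small-memory linear solver is not enough here, because the iterate itself does not fit in memory. We store its separator components and recover the others by recursive minimization. The analysis uses only function values and the following facts.

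**Lemma 5.1** (Nesterov, 2004, §4.1) *Let $\psi$ be a convex quadratic plus the logarithmic barrier of a bounded box, and let $y$ be interior. Define $\|s\|_y^2=s^{\mathsf T}\nabla^2\psi(y)s$, $d=-\nabla^2\psi(y)^{-1}\nabla\psi(y)$ and $\lambda=\|d\|_y$.*

1. *If $\|s\|_y\le1/2$, then $y+s$ is interior and $\psi(y+s)\le\psi(y)+\nabla\psi(y)^{\mathsf T}s+\|s\|_y^2$.*
2. *If $\lambda\le1/2$, then $\psi(y)-\min\psi\le\lambda^2$.*

**Theorem 5.2** *Fix $\gamma>0$. Suppose that (5.1) is feasible and has integer data bounded in absolute value by $2^B$, where $B\ge1$. Suppose also that a dissection of (5.2) of width $w$ is given. A deterministic algorithm running in time polynomial in $n$ and $B$, with $O(wn^\gamma B)$ bits of working memory, writes out a point $0\le x\le v$ such that $\|Jx-b\|\le2^{-B}$ and the objective exceeds its optimal value by at most $2^{-B}$.*

**Proof.** We may assume $B\ge\log_2n$, since logarithmic factors can be absorbed by decreasing $\gamma$. Constants may depend on $\gamma$ and $c$.

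*Reduction to a cube.* Suppose that row $i$ of $J$ belongs to node $t$. For each proper descendant $a$ of $t$, introduce a variable $p_{ia}\in[-n4^B,n4^B]$, placed at the parent of $a$. Add the equation

$$p_{ia}=\sum_{k\in S_a}J_{ik}x_k+\sum_{a'\text{ child of }a}p_{ia'},$$

where the first sum is over original variables. In row $i$ itself, replace the terms below $t$ by $\sum_{t'}p_{it'}$.

Each equation now involves variables on a single path from the root. There are $n'=O(n^2)$ variables, with $O(w\log n)$ at each node. Feasible points of (5.1) extend to feasible points of the new problem, and each original residual is a signed sum of $O(n)$ new residuals.

Let $f$ be the objective plus $1/(2\delta)$ times the squared norm of the new residual. Its minimum over the box is at most the optimal value of (5.1), and the original objective is bounded by $2^{O(B)}$ in absolute value on the box. For a suitable power of two $\delta=2^{-O(B)}$, it thus suffices to minimize $f$ over the box to within $2^{-B}$.

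Rescale the box to the unit cube. The Hessian of $f$ has the ancestor property for our tree, and the whole reduction is computable in logspace. Let $\Omega=2^{O(B)}$ be a power of two bounding $\|\nabla f\|_1$ on the cube. Merge levels so that $O(1)$ levels remain and the separators have size $O(wn^{\gamma/2}\log n)$.

*The subproblems.* Fix the variables at the proper ancestors of $t$. Up to an additive constant, $f$ restricts to a function $f_t$ of $y\in[0,1]^{V_t}$ that does not depend on the remaining variables. For the analysis, normalize $\min f_t=0$, and put

$$\psi_\sigma(y)=\sigma f_t(y)-\sum_i\ln\big(4y_i(1-y_i)\big).$$

Both terms are nonnegative. For $\sigma\ge1/\Omega$, move a minimizer of $f_t$ a fraction $1/(\sigma\Omega)$ of the way to the center of the cube. This shows that

$$\min\psi_\sigma\le1+n'\ln(\sigma\Omega). \tag{5.3}$$

Once the variables in $S_t$ are also fixed, the minimization of $\psi_\sigma$ separates into problems of the same form at the children.

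Choose a power of two $\bar\tau=2^{O(B)}$ and an integer $M=O(n'B)$ with

$$2+n'\ln(\bar\tau\Omega)\le M\le2^{-B}\bar\tau.$$

Let $\eta_t=\frac14(64n_T)^{-\operatorname{depth}(t)}$, where $n_T$ is the number of nodes. Since the depth is constant, $1/\eta_t=n^{O(1)}$. Choose a positive integer $P=O(B)$ such that $\bar\tau\Omega2^{-P}\le\eta_t/64$ for all $t$.

**Algorithm 5.1** $\operatorname{Center}(t,\tau)$

**Require:** values of the variables at the proper ancestors of $t$, and a power of two $\tau\in[1/\Omega,\bar\tau]$

1. Set $x=(\frac12,\dots,\frac12)\in\mathbb R^{S_t}$.
2. For $\sigma=1/\Omega,2/\Omega,4/\Omega,\dots,\tau$, repeat $64M/\eta_t$ times:
   - Let $y$ denote $x$ completed by the outputs of $\operatorname{Center}(t',\sigma)$.
   - Let $d$ and $\lambda$ be the Newton direction and decrement of $\psi_\sigma$ at $y$.
   - Let $\theta$ be the largest power of two with $\theta\le\frac12$ and $\theta^2\lambda^2\le\frac14$.
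   - Replace $x$ by the $S_t$ part of $y+\theta d$, rounding each entry *toward* $\frac12$ to a multiple of $2^{-P}$.
3. Emit $x$ and the outputs of $\operatorname{Center}(t',\tau)$.

*Correctness.* We show, from the leaves upward, that the output minimizes $\psi_\tau$ to within $\eta=\eta_t$. Let $\Delta$ be the smallest value of $\psi_\sigma-\min\psi_\sigma$ over all completions of the current $x$. By the induction hypothesis, the gap $e=\psi_\sigma(y)-\min\psi_\sigma$ is at most $\Delta+\eta/64$.

We have $\theta\ge\frac14\min(1,1/\lambda)$. By Lemma 5.1, the step $\theta d$ decreases $\psi_\sigma$ by at least

$$\theta\lambda^2-\theta^2\lambda^2\ge\tfrac18\min(\lambda^2,\lambda)\ge\tfrac18\min(e,\tfrac14).$$

Rounding toward $\frac12$ does not increase the barrier, and it increases $\sigma f_t$ by at most $\eta/64$. The map $e\mapsto e-\frac18\min(e,\frac14)$ is nondecreasing and 1-Lipschitz. Hence

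$$\Delta_{\rm new}\le\Delta-\tfrac18\min(\Delta,\tfrac14)+\eta/32.$$

Thus $\Delta$ decreases by at least $\eta/32$ while it exceeds $\eta/2$, and afterwards remains at most $\eta/2$.

For the first value of $\sigma$, the center of the cube shows that $\Delta\le1$ initially. When $\sigma$ doubles, (5.3) and $0\le\psi_{2\sigma}\le2\psi_\sigma$ show that $\Delta\le2M$. Each inner loop therefore ends with $\Delta\le\eta/2$, and the emitted point has gap at most $\eta/2+\eta/64\le\eta$.

At the root with $\tau=\bar\tau$, (5.3) now gives $\bar\tau\,(f(y)-\min f)\le M$. This is the required accuracy.

*Memory and time.* Each pending call stores the old and new $x$, which take $O(wn^{\gamma/2}B\log n)$ bits. Neither $y$ nor $d$ is stored. A bit of $y$ is obtained by rerunning a child, which is deterministic and always returns the same result.

The entries of the Newton system are rationals of $O(B)$ bits, computable in logspace from $y$ and the ancestor values. Clear denominators row by row, and order the variables by a postorder of the unmerged tree. Each column structure then lies on one path from the root, so the column count is $O(w\log^2n)$. Corollary 3.4 and Lemma 2.1 compute $\theta$ and the new $x$ in polynomial time with $O(w\log^2n\,\log(nB))$ further bits, given access to $y$.

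Each level thus makes polynomially many calls to the next. As there are $O(1)$ levels, the total time is polynomial and the total memory is $O(wn^\gamma B)$. □

After division by $\sigma$, each Newton matrix above is the Schur complement of $-\delta I$ in an SQD matrix of the regularized $2\times2$ block form studied by Orban (2013).

## 6 Concluding Remarks

In polynomial time, the complete $\mathrm{LDL}^{\mathsf T}$ factorization of an integer SQD matrix needs no more working memory than a constant number of its longest columns, at one word per entry.

A polynomial improvement of this bound would have consequences beyond linear algebra. Let $G$ be the adjacency matrix of a loopless directed graph and let $A=nI-G$. Then $(A^{-1})_{ij}\ne0$ exactly when $j$ is reachable from $i$. This entry can be read from the solution of the positive-definite system $A^{\mathsf T}Ax=A^{\mathsf T}e_j$, for which $w\le n$. Memory $w^{1-\gamma}\log^{O(1)}N$ in Corollary 3.4 would therefore decide directed reachability in polynomial time and strongly sublinear space. Liu, Nguyen, and Yang (2025) identify that open problem as the barrier for general matrices.

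We do not know whether the factor $n^\gamma$ can be removed from Theorem 5.2. The comparison (4.1) has no evident counterpart there, because the Hessians on different rungs are evaluated at different points. We also leave open whether a good ordering of a general graph can be found within the same memory. Finally, the parameters of Algorithm 4.1 were chosen for a short proof, and its behavior with few levels in ordinary precision remains to be tested.
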